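\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{geometry}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{A first moment proof that the soft cohort mean\\ is nearly multilinear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated gradient cohort Shapley (IGCS) is an inexpensive substitute for the
cohort Shapley (CS) measure of variable importance. The main theorem of
\cite{hama2022} shows that its value function is nearly multilinear outside an
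exponentially small part of the unit cube. Their proof passes through a union
bound, a logarithmic transformation and a chi-squared concentration inequality.
We replace all three steps by one use of Markov's inequality. If $n$
observations each differ from the target in at least $ad$ of $d$ variables, then
their volume bound $(n^2/\epsilon)\exp(-\lfloor ad\rfloor/4)$ improves to
$(n/\epsilon)2^{-ad}$. The same line proves their separate theorem on the
corners of the cube.
\end{abstract}

\section{Introduction}

A prediction must sometimes be explained from a table of inputs and outputs
alone. The cohort Shapley (CS) method of \cite{mase2019} does this by following
the mean output as the data are narrowed to those observations that resemble a
target. Its definition involves all $2^d$ subsets of the $d$ variables. To reach
large $d$, \cite{hama2022} replace the cohort mean by a weighted mean
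$\nu(\bsz)$, indexed by $\bsz\in[0,1]^d$, and integrate its gradient along the
diagonal. They call the result IGCS.

The function $\nu$ is a ratio of two multilinear functions. The main theorem of
\cite{hama2022}, their Theorem~2, says that the denominator is close to one on
most of the cube when $d$ is large compared to the logarithm of the sample size.
In this paper we prove that theorem by computing the mean of the denominator.
The proof is a single display, needs no additional hypotheses, and gives a
smaller bound.

Section~\ref{sec:rel} describes the earlier proof and the origin of the idea
used here. Section~\ref{sec:notation} defines the soft cohort mean and states
the bound to be proved. Section~\ref{sec:main} has the proof, followed by its
consequences for corners and for multilinear approximation.
Section~\ref{sec:conclusion} concludes. Two appendices, which the proof does not
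use, treat the sharpness of the bound and a limit on its interpretation.

\section{Related Works}\label{sec:rel}

Integrated gradients \citep{sundararajan2017} adapt the value of
\cite{aumann1974} to prediction functions. For multilinear functions they equal
the Shapley values, by the diagonal formula of \cite{owen1972}. That is the
reason to ask whether $\nu$ is nearly multilinear.

The only earlier proof of the theorem that we know of is the one in
\cite{hama2022}. It bounds a sum of $n$ products of uniform random variables in
three steps. First, if the sum reaches $\epsilon$ then some term reaches
$\epsilon/n$, and a union bound reduces the problem to one term. Second, taking
logarithms turns that term into a chi-squared variable. Third, a lower tail
inequality of \cite{laurent2000} is applied with a suitable choice of its
parameter. That inequality is in turn derived from Markov's inequality and the
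factorization of an exponential moment. We use Markov's inequality and
factorization directly on the original sum. Table~\ref{tab:steps} compares the
two arguments.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & \cite{hama2022} & This paper\\
\midrule
Reduction to the largest term & \checkmark & \\
Logarithms and the chi-squared law & \checkmark & \\
Laurent--Massart inequality & \checkmark & \\
Separate argument for corners & \checkmark & \\
Markov's inequality and independence & within Laurent--Massart & \checkmark\\
\midrule
Volume bound & $(n^2/\epsilon)e^{-\lfloor ad\rfloor/4}$ & $(n/\epsilon)2^{-ad}$\\
\bottomrule
\end{tabular}
\caption{\label{tab:steps}Ingredients and conclusions of the two proofs.}
\end{table}

The first moment method is classical. In particular, summing $2^{-|J|}$ over a
family of sets $J$ is familiar from the argument of \cite{erdos1963} on
two-colorable set systems. The closest precedent is Theorem~3 of
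\cite{hama2022}, where the exceptional corners of the cube are counted in just
that way. What we add is the observation that this count is an expectation which
has the same value on the solid cube, and so settles their Theorem~2 as well.

\section{Notation, Background and the Problem}\label{sec:notation}

There is a target observation $\bsx_t$ and there are $n\ge1$ other observations
$\bsx_i$. Each has $d$ components, indexed by $[d]=\{1,\dots,d\}$, and a real
value $y_i$ that may be a response, a prediction or a residual. Given a notion
of similarity for each variable, let $J_i\subseteq[d]$ contain the variables on
which $\bsx_i$ is not similar to $\bsx_t$.

For $\bsz\in[0,1]^d$, the weight of observation $i$ and the total weight away
from the target are
$$
s_i(\bsz)=\prod_{j\in J_i}(1-z_j)
\quad\text{and}\quad
W(\bsz)=\sum_{i\ne t}s_i(\bsz)\ge0.
$$
The target has weight one, and the soft cohort mean is
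\begin{align}\label{eq:nu}
\nu(\bsz)=\frac{g(\bsz)}{1+W(\bsz)},
\quad\text{where}\quad
g(\bsz)=y_t+\sum_{i\ne t}y_is_i(\bsz).
\end{align}

A smooth function $h$ on $[0,1]^d$ gives two attributions to variable $j$. The
Shapley value is the expected change in $h$ at the step where $z_j$ is switched,
when the coordinates are switched from $0$ to $1$ in uniformly random order. The
integrated gradient is $\int_0^1\partial_jh(\alpha\bsone)\rd\alpha$, where
$\bsone=(1,\dots,1)$. For $h=\nu$ these are the CS value $\phi_j$ and the IGCS
value $\psi_j$, respectively.

\cite{hama2022} study~\eqref{eq:nu} through the expansion
\begin{align}\label{eq:taylor}
\nu(\bsz)=g(\bsz)\sum_{r=0}^\infty\bigl(-W(\bsz)\bigr)^r,
\end{align}
which converges when $W(\bsz)<1$. Their exceptional set is
$$
H_\epsilon=\bigl\{\bsz\in[0,1]^d\mid W(\bsz)\ge\epsilon\bigr\}.
$$
They assume that $ad\le|J_i|\le Ad$ for $i\ne t$, with $0<a\le A\le1$. Their
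Theorem~2 states that for $0<\epsilon<1$ the volume of $H_\epsilon$ is then at
most $(n^2/\epsilon)\exp(-\lfloor ad\rfloor/4)$. As they remark, $A$ plays no
part in the bound, so we assume only that for some $0<a\le1$,
\begin{align}\label{eq:a}
|J_i|\ge ad\quad\text{for all } i\ne t.
\end{align}

\section{The Soft Cohort Mean for Large $d$}\label{sec:main}

Because $W$ is nonnegative, it is enough to show that its mean is small. The
overlaps among the sets $J_i$ have no effect on that mean.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:a}, and let $\bsz$ be uniformly distributed on either $[0,1]^d$
or $\{0,1\}^d$. Then for every $\epsilon>0$,
$$
\Pr(\bsz\in H_\epsilon)\le\frac n\epsilon\,2^{-ad}
\le\frac{n^2}\epsilon\exp\Bigl(-\frac{\lfloor ad\rfloor}4\Bigr).
$$
\end{theorem}

\begin{proof}
The factors $1-z_j$ are independent with mean $1/2$, so Markov's inequality
gives
$$
\epsilon\Pr\bigl(W(\bsz)\ge\epsilon\bigr)\le\e\bigl(W(\bsz)\bigr)
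=\sum_{i\ne t}2^{-|J_i|}\le n2^{-ad}.
$$
The second inequality holds because $n\le n^2$, $2>e^{1/4}$ and
$ad\ge\lfloor ad\rfloor\ge0$.
\end{proof}

The case of $[0,1]^d$ contains Theorem~2 of \cite{hama2022} in full. The case of
$\{0,1\}^d$ gives their Theorem~3, as we see next. They count the target in that
theorem, so their version has $n+1$ where ours has $n$.

\begin{corollary}\label{cor:corners}
Under~\eqref{eq:a}, the expansion~\eqref{eq:taylor} converges, and
$\nu(\bsz)=g(\bsz)=y_t$, at no fewer than $2^d(1-n2^{-ad})$ points
$\bsz\in\{0,1\}^d$.
\end{corollary}

\begin{proof}
Take $\epsilon=1$ in Theorem~\ref{thm:main}. At a corner every $s_i$ is $0$ or
$1$, so all of them vanish when $W<1$.
\end{proof}

The multilinear approximation that motivates the theorem can be read
from~\eqref{eq:nu}, with no need for the series.

\begin{corollary}\label{cor:multilinear}
Assume~\eqref{eq:a} and let $\epsilon>0$. Outside a subset of $[0,1]^d$ with
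volume at most $n2^{-ad}/\epsilon$, the multilinear function $g$ equals $\nu$
times a factor in $[1,1+\epsilon)$. The Shapley values and integrated gradients
of $g$ coincide.
\end{corollary}

\begin{proof}
We have $g=(1+W)\nu$, and $0\le W<\epsilon$ outside $H_\epsilon$. The last claim
is a case of the formula of \cite{owen1972}, which we can check directly. Both
attributions are linear and vanish on constants, so it suffices to consider
$s_i$. Both give zero to $j\notin J_i$. A variable $j\in J_i$ takes $s_i$ from
$1$ to $0$ when it is the first member of $J_i$ to be switched, and otherwise
changes nothing. Its Shapley value is therefore $-1/|J_i|$. This equals its
integrated gradient $-\int_0^1(1-\alpha)^{|J_i|-1}\rd\alpha$.
\end{proof}

\begin{remark}
\cite{hama2022} also allow duplicates of the target. Suppose that $n_1$
observations, the target among them, have $J_i=\emptyset$, and that the other
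$n_2$ have $|J_i|\ge ad$. With $W$ summed over those $n_2$, the denominator of
$\nu$ is $n_1(1+W/n_1)$. Theorem~\ref{thm:main} at threshold $n_1\epsilon$ gives
$\Pr(W/n_1\ge\epsilon)\le n_22^{-ad}/(n_1\epsilon)$.
\end{remark}

\begin{remark}
The gain matters at moderate sizes. For $n=2000$, $ad=64$ and $\epsilon=0.01$,
the earlier bound is about $45$, while the first bound in Theorem~\ref{thm:main}
is about $1.1\times10^{-14}$. Neither has the best rate on the solid cube.
Appendix~\ref{sec:moments} obtains that rate from a higher moment of $W$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}, like the original, is about the value function. It does
not bound $\psi_j-\phi_j$. The paths that define both attributions start at
$\bszero$, where $W=n$, and most of the variation of $\nu$ along them can occur
inside $H_\epsilon$. Appendix~\ref{sec:example} gives an example.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

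The total weight of the observations other than the target has mean
$\sum_{i\ne t}2^{-|J_i|}$, both on the unit cube and on its corners. With
Markov's inequality, this identity yields the two high dimensional theorems of
\cite{hama2022} and improves the bound in the main one. Bounding the relative
difference between the CS and IGCS attributions is a separate problem, which
needs further conditions on the data.

\appendix

\section{Higher Order Moments}\label{sec:moments}

For fixed $n$, $a$ and $\epsilon$, the chi-squared probability that appears
partway through the proof of \cite{hama2022} decays faster than exponentially in
$d$, although their stated bound does not. The standard device of optimizing
over moments recovers this faster decay.

Let $\bsz$ be uniform on $[0,1]^d$, assume~\eqref{eq:a}, and take
$0<\epsilon<1$. Put $k=\lceil ad\rceil$ and $L=\log(n/\epsilon)>0$. For $p\ge1$,
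convexity gives $W^p\le n^{p-1}\sum_{i\ne t}s_i^p$, and independence gives
$\e(s_i^p)=(p+1)^{-|J_i|}$. Hence
$$
\Pr(\bsz\in H_\epsilon)\le\epsilon^{-p}\,\e(W^p)\le e^{pL}(p+1)^{-k}.
$$
When $k\ge2L$ we may take $p=k/L-1$, getting
\begin{align}\label{eq:sharp}
\Pr(\bsz\in H_\epsilon)\le e^{-L}\Bigl(\frac{eL}k\Bigr)^k.
\end{align}

No bound that uses only~\eqref{eq:a} can improve~\eqref{eq:sharp} by more than a
factor of $e\sqrt k$. To see this, let $J_i=[k]$ for all $i\ne t$ and put
$v_j=-\log(1-z_j)$. Then $H_\epsilon$ is the event that $v_1+\dots+v_k\le L$.
This simplex in $[0,\infty)^k$ has volume $L^k/k!$, and the joint density
$\exp(-v_1-\dots-v_k)$ is at least $e^{-L}$ on it. Stirling's bound
$k!\le e\sqrt k\,(k/e)^k$ now gives
$$
\Pr(\bsz\in H_\epsilon)\ge e^{-L}\frac{L^k}{k!}
\ge\frac{e^{-L}}{e\sqrt k}\Bigl(\frac{eL}k\Bigr)^k.
$$

\section{An Example Where CS and IGCS Differ}\label{sec:example}

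Appendix~C of \cite{hama2022} traces differences between CS and IGCS to overlaps
among the sets $J_i$. Here we show that such differences can persist as
$d\to\infty$ with $n$ fixed.

Let $d=2k$, $n=2r$ and $y_t=0$, and split the variables into two blocks of size
$k$. For $r$ of the observations, $J_i$ is the first block and $y_i=1$. For the
other $r$, it is the second block and $y_i=-1$. Then~\eqref{eq:a} holds with
$a=1/2$, and
$$
\nu(\bsz)=\frac{r(w_1-w_2)}{1+r(w_1+w_2)},\quad\text{where}\quad
w_1=\prod_{j\le k}(1-z_j)\quad\text{and}\quad w_2=\prod_{j>k}(1-z_j).
$$

Put $c=r/(r+1)$. At a corner, $\nu=-c$ if switched coordinates occur in the
first block only, $\nu=c$ if they occur in the second block only, and $\nu=0$ if
they occur in both or in neither. In every switching order, the first block thus
contributes a total of $-c$. By symmetry, $\phi_j=-c/k$ for $j\le k$. On the
diagonal the numerator of $\nu$ vanishes, so for $j\le k$,
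$$
\psi_j=-\int_0^1\frac{r(1-\alpha)^{k-1}}{1+2r(1-\alpha)^k}\rd\alpha
=-\frac{\log(1+2r)}{2k}.
$$
Both signs are reversed for $j>k$. Therefore
$$
\frac{\psi_j}{\phi_j}=\frac{n+2}{2n}\log(n+1)\quad\text{for all } j\in[d].
$$
This ratio does not depend on $d$. It is $\log3$ for $n=2$ and about $3.8$ for
$n=2000$, however small the volume of $H_\epsilon$ becomes. The two methods do
rank the variables identically in this example.

\end{document}
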